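# A Complexity Dichotomy for Minimum-Time Scheduling in Bounded-Gain Wireless Networks under Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of wireless links shares one channel, and given backlogs must be delivered in the shortest time. The rate of a link is a smooth function of its signal-to-interference-and-noise ratio, with positive derivative. The problem is NP-hard in general, but polynomial when the links form a fixed number of exactly symmetric clusters. We determine which classes of networks stay tractable when each gain may be changed, in the worst case, by a small fixed factor. For every class that is closed under deleting links and has gains between two positive constants, there are only two possibilities. Either a bounded number of simultaneous transmissions suffices under all small enough perturbations, and a linear program of polynomial size is exact. Or, for every perturbation size, there is a polynomial-time approximation scheme but no fully polynomial one, unless NP ⊆ P/poly. For Shannon rates we also give a pairwise condition under which time division is optimal, and a sharp threshold for a single cell. There, time division is optimal if all signal-to-noise ratios are at least $e-1$, and the problem is NP-hard if they range over any interval of positive length below $e-1$. Finally, for concave rate functions and a fixed number of base stations, we give a fully polynomial approximation scheme.

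## I. Introduction

The Minimum-Time Scheduling Problem (MTSP) asks how to divide time among subsets of interfering links so that all queues are emptied as early as possible. He, Angelakis, Ephremides, and Yuan [1] solved it in polynomial time for networks made of a fixed number of clusters of interchangeable links. Their main example is a base station whose users lie on a few concentric rings. They proposed such networks as tractable approximations of practical ones.

Real links are never exactly interchangeable. This raises the question of which networks remain tractable without exact symmetry. We study two kinds of deviation. In the first, every entry of the gain matrix may differ slightly from its nominal value. In the second, the users keep a common receiver but leave their rings.

### A. Related Work

Angelakis et al. [2] proved that MTSP is NP-hard for every continuous, strictly increasing rate function. Their reduction sets the cross gains pair by pair, and makes many of them zero. The single cell is stated to be NP-hard in [1] by reference to that reduction, but a common receiver does not permit such gains. Hardness results for sum-rate maximization [6] also use general gain matrices. For geometric models with rate control, polylogarithmic and doubly logarithmic approximation ratios are obtained in [7] and [8].

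Optimality of time division (TDMA) is characterized in [2] by one inequality for each subset of links. Charafeddine et al. [3] give explicit conditions for two links and for symmetric channels. In a single cell, Kumaran and Qian [4] showed that on-off powers maximize the weighted sum-rate. They also observed that strong users are best served alone and weak users together. Inaltekin and Hanly [5] maximize the *unweighted* sum-rate of a cell in polynomial time. The constant $e-1$ already appears in their sufficient condition for a single user to maximize that sum-rate. MTSP involves unequal weights, and we show that these change the complexity.

### B. Contributions and Organization

Our main result is a dichotomy for all classes of networks that are closed under deleting links and have gains between two positive constants. It holds for the smooth rate functions defined in Section II. Unless NP ⊆ P/poly, such a class is tractable under small worst-case perturbations if and only if, under small perturbations, only a bounded number of links ever need to transmit together. Thus any tractability that relies on more than listing small subsets of links, including that of [1], is destroyed by arbitrarily small perturbations.

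We then locate the boundary. For multi-cluster networks we give a criterion that does not involve the number of links. For Shannon rates we give a pairwise condition for the optimality of TDMA in arbitrary networks, and derive exact thresholds for one cluster and for rings. We prove that the single cell becomes NP-hard exactly below the SNR $e-1$, even when the common receiver is kept. For a fixed number of base stations and concave rate functions, we compute arbitrarily close upper and lower bounds in fully polynomial time.

Section II gives the model. The dichotomy is proved in Section III, and the optimality conditions in Section IV. Section V treats cellular uplinks, and Section VI concludes.

## II. System Model

### A. Minimum-Time Scheduling Problem

There are $N$ links with fixed powers, and link $i$ has demand $d_i\ge0$. A network is specified by its *gains*. These are the signal-to-noise ratio (SNR) $p_i>0$ of each link, and the interference-to-noise ratio $a_{ij}\ge0$ caused at receiver $i$ by transmitter $j\ne i$.

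A *group* is a nonempty set $c$ of links. A link $i\in c$ has interference, signal-to-interference-and-noise ratio (SINR), and rate

$$I_{ic}=\sum_{j\in c\setminus\{i\}}a_{ij},\qquad \gamma_{ic}=\frac{p_i}{1+I_{ic}},\qquad r_{ic}=F(\gamma_{ic}).$$

Throughout, $F$ is a fixed, twice continuously differentiable function on $[0,\infty)$ with $F(0)=0$ and $F'>0$. We assume that it can be evaluated in time polynomial in the argument length and the number of bits required. *Shannon rates* means $F(\gamma)=\ln(1+\gamma)$. We write $R_i=F(p_i)$ for the rate of link $i$ when it transmits alone.

MTSP is the linear program (LP)

$$T^*=\min\Big\{\sum_c t_c:\ \sum_{c\ni i}r_{ic}t_c\ge d_i\ \text{ for all } i,\quad t\ge0\Big\}.\tag{1}$$

Requiring equality in the demand constraints gives the same optimum [2]. The dual is

$$T^*=\max\Big\{\sum_i d_i\pi_i:\ \sum_{i\in c}r_{ic}\pi_i\le1\ \text{ for all } c,\quad \pi\ge0\Big\}.\tag{2}$$

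We call the $\pi_i$ *prices*. Let $T_D$ be the optimum of (1) when only groups of at most $D$ links are allowed. TDMA has length $T_1=\sum_i d_i/R_i$.

Inputs to algorithms are rational. As in [1], we regard MTSP as solved in polynomial time once it is reduced to an explicit LP of polynomial size. If the rates are irrational, this gives relative error $2^{-k}$ in time polynomial in $k$ and the input length. A polynomial-time approximation scheme (PTAS) achieves the factor $1+\varepsilon$ in polynomial time for each fixed $\varepsilon$. It is fully polynomial (an FPTAS) if the time is also polynomial in $1/\varepsilon$.

### B. Bounded Classes, Perturbations, and Clusters

A *bounded class* $\mathcal C$ is a set of networks that is closed under deleting and renaming links, and whose gains all lie in $[1/\Lambda,\Lambda]$ for some constant $\Lambda$. For example, gains are bounded under path loss with a common power if all transmitter-to-receiver distances lie between two positive constants.

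The class $\mathcal C_\delta$ consists of the networks obtained from those in $\mathcal C$ by multiplying each gain by its own factor in $[1/(1+\delta),1+\delta]$. It is again a bounded class. A class has *bounded concurrency* if there is a constant $D$ such that $T_D=T^*$ for all its networks and all demands.

A *template* consists of positive numbers $P_j$ and $A_{jl}$, for $1\le j,l\le K$. In a network of the template, each link belongs to one of $K$ clusters. A link in cluster $j$ has SNR $P_j$, and receives interference $A_{jl}$ from each other link in cluster $l$. These networks form a bounded class and have the multi-cluster cardinality-based rates of [1]. Rings around one base station correspond to $A_{jl}=P_l$.

We use three estimates for bounded classes. Their constants depend only on $F$ and $\Lambda$. First, if $|c|=s$, then $s/\Lambda\le1+I_{ic}\le\Lambda s$, so

$$\gamma_{ic}=\Theta(1/s),\qquad r_{ic}=\Theta(1/s).\tag{3}$$

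Second, for $s\ge2$ let $\bar a_{ic}=I_{ic}/(s-1)$. Expanding $F$ at zero gives

$$r_{ic}=\frac{F'(0)\,p_i}{s\,\bar a_{ic}}\,\big(1+O(1/s)\big).\tag{4}$$

Third, a perturbation of size $\delta\le1$ changes each SINR by a factor of at most $(1+\delta)^2$. Since $\gamma F'(\gamma)/F(\gamma)$ is bounded on $(0,2\Lambda]$, it changes each rate, and hence $T^*$, by a factor $1+O(\delta)$.

**Table I. Notation**

| Notation | Description |
|---|---|
| $p_i$, $a_{ij}$ | SNR of link $i$; interference from $j$ at $i$ |
| $r_{ic}$, $R_i$ | Rate of link $i$ in group $c$; its rate alone |
| $\bar a_{ic}$ | Mean interference at $i$ from the other links of $c$ |
| $d_i$, $\pi_i$ | Demand and price of link $i$ |
| $T^*$, $T_D$ | Optimal length; optimal length with groups of at most $D$ links |
| $\mathcal C_\delta$ | Perturbations of the class $\mathcal C$ |
| $P_j$, $A_{jl}$ | Gains of a template |

## III. Complexity Consideration

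The proof of the dichotomy uses three known results. Here $\chi(H)$ and $\alpha(H)$ denote the chromatic number and the independence number of a graph $H$.

- **Feige and Kilian [9]** (see also Zuckerman [10]). Unless NP ⊆ P/poly, no circuits of polynomial size distinguish $n$-vertex graphs with $\chi(H)\le n^{1/10}$ from those with $\alpha(H)\le n^{1/10}$.
- **Hoeffding [11].** Draw $k$ values without replacement from a population contained in an interval of length $C$. Their mean differs from the population mean by more than $t$ with probability at most $2e^{-2kt^2/C^2}$.
- **Caro and Wei** (see [12]). Every graph satisfies $\sum_v 1/(1+\deg v)\le\alpha(H)$.

**Theorem 1.** *Every bounded class $\mathcal C$ falls into one of the following cases.*

*(a) For some $\delta>0$, the class $\mathcal C_\delta$ has bounded concurrency. Then MTSP on $\mathcal C_\delta$ is solved by an LP with $O(N^D)$ variables, for a constant $D$.*

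*(b) There is no such $\delta$. Then, for every $\delta>0$, no polynomial-time algorithm approximates $T^*$ on $\mathcal C_\delta$ within a factor $1+1/N$, unless NP ⊆ P/poly. Under this assumption there is neither an exact polynomial algorithm nor an FPTAS.*

*Proof.* In case (a), keep only the groups of at most $D$ links in (1).

In case (b), we may assume $\delta\le1$. Put $\theta=\delta/4$, so that $(1+\theta)^3\le1+\delta$. All constants below depend only on $F$, $\Lambda$, and $\delta$. Let $n$ be large and $V=\{1,\dots,n\}$.

The idea is to take a large group that some optimal schedule needs, and to encode a graph in it. We raise the noise slightly, which penalizes small groups. We also raise the interference along the edges, which penalizes groups with many edges. A short schedule then requires groups that are both large and sparse.

*Step 1: a large tight group.* The class $\mathcal C_\theta$ does not have bounded concurrency. Hence one of its instances has an optimal schedule that uses a group of $m>n$ links. Take optimal prices $\pi$, and delete all links outside this group. The constraints of (2) hold for all remaining groups. By complementary slackness, the constraint of the full group is tight. The single-link constraints give $\pi_i\le1/R_i=O(1)$.

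Let $\bar a_i$ be the mean interference at $i$ in the full group, and put $u_i=F'(0)p_i/\bar a_i=\Theta(1)$. By (4), tightness gives

$$\frac1m\sum_{i=1}^m\pi_iu_i=1+O(1/m).\tag{5}$$

*Step 2: a short list of samples.* A *sample* is an injection of $V$ into these $m$ links. We identify each vertex with its image. Call a sample *representative* if

$$\frac1n\sum_{v\in V}\pi_vu_v\ge1-n^{-1/3}.\tag{6}$$

By (5) and Hoeffding's inequality, a uniformly random sample is representative with probability $1-o(1)$.

Call a sample *balanced on* $X\subseteq V$ if $|\bar a_{vX}-\bar a_v|\le n^{-1/3}$ for all $v\in X$. Given the image of $v$, the rest of $X$ is drawn without replacement from the other $m-1$ links. So if $|X|\ge n^{3/4}$, balance fails with probability at most $2n\exp(-\Omega(n^{1/12}))$.

For each graph $H$ on $V$ with $\chi(H)\le n^{1/10}$, fix an optimal coloring. Call a sample *good for* $H$ if it is representative and is balanced on every color class of size at least $n^{3/4}$. A random sample is good for $H$ with probability at least $1/2$.

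There are fewer than $2^{n^2}$ graphs on $V$. By the union bound, some list of $n^2$ samples contains a good sample for every such $H$. Fix this list, and discard its samples that are not representative. The list depends on $n$ but not on the input graph.

*Step 3: the instance.* Given a sample and a graph $H$ on $V$, define

$$p'_v=\frac{p_v}{1+\theta},\qquad
a'_{vw}=\begin{cases}a_{vw}&\text{if } vw \text{ is an edge},\\ a_{vw}/(1+\theta)&\text{otherwise},\end{cases}\qquad d_v=\frac{u_v}{n}.$$

For a group $X$, let $J_{vX}$ be the sum of $a_{vw}$ over the neighbors $w$ of $v$ in $X$. The new SINR is

$$\gamma'_{vX}=\frac{p_v}{1+I_{vX}+\theta(1+J_{vX})}.\tag{7}$$

Write $r'_{vX}$ for the new rates.

*Step 4: graphs with few colors.* Suppose that $\chi(H)\le n^{1/10}$ and that the sample is good for $H$. Consider a color class $X$ of size $s\ge n^{3/4}$. All gains inside $X$ have been divided by $1+\theta$, and this factor cancels in (4). Balance therefore gives

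$$r'_{vX}=\frac{u_v}{s}\big(1+O(n^{-1/3})\big).$$

So $X$ is emptied in time $(s/n)(1+O(n^{-1/3}))$. The smaller color classes contain at most $n^{0.85}$ links in total, and each of these is emptied alone in time $O(1/n)$. Hence

$$T^*\le1+O(n^{-0.15}).\tag{8}$$

*Step 5: graphs without large independent sets.* Suppose that $\alpha(H)\le n^{1/10}$, and take any sample in the list. Consider a group $X$ of size $s$. Put

$$W=\sum_{v\in X}\pi_vr_{vX}\le1,\qquad W'=\sum_{v\in X}\pi_vr'_{vX}\le W.$$

Let $k_v$ be one plus the number of neighbors of $v$ in $X$. By (7),

$$\gamma_{vX}-\gamma'_{vX}=\frac{p_v\,\theta(1+J_{vX})}{(1+I_{vX})\big(1+I_{vX}+\theta(1+J_{vX})\big)}=\Omega(k_v/s^2).$$

Since $F'$ has a positive minimum on $[0,2\Lambda]$, it follows that

$$W-W'=\Omega\Big(s^{-2}\sum_{v\in X}\pi_vk_v\Big).$$

Suppose $W\ge1/2$. Then (3) gives $\sum_{v\in X}\pi_v=\Omega(s)$. As the prices are bounded, we also have $\sum_{v\in X}\sqrt{\pi_v}=\Omega(s)$. Apply the Cauchy–Schwarz inequality, and then the Caro–Wei bound in the subgraph induced by $X$:

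$$\sum_{v\in X}\pi_vk_v\ \ge\ \frac{\big(\sum_{v\in X}\sqrt{\pi_v}\big)^2}{\sum_{v\in X}1/k_v}\ =\ \Omega\Big(\frac{s^2}{\alpha(H)}\Big).$$

Thus $W'\le1-\kappa n^{-1/10}$ for a constant $\kappa>0$. For large $n$, the same bound holds when $W<1/2$.

The prices $\pi_v/(1-\kappa n^{-1/10})$ are therefore feasible in (2) for the new instance. With (6), this gives

$$T^*\ge\frac{1-n^{-1/3}}{1-\kappa n^{-1/10}}\ge1+\frac\kappa2\,n^{-0.1}.\tag{9}$$

*Step 6: the circuits.* For each sample in the list, store the numbers $p_v/(1+\theta)$, $a_{vw}$, $a_{vw}/(1+\theta)$, and $u_v/n$, with relative error at most $1/n$. Each takes $O(\log n)$ bits. The rounded networks lie in $\mathcal C_\delta$, and rounding changes $T^*$ by a factor $1+O(1/n)$.

Suppose a polynomial-time $(1+1/N)$-approximation exists. Given $H$, run it on the instance of every stored sample, and accept if some estimate is at most $1+n^{-1/8}$. By (8) and (9), for large $n$ this accepts when $\chi(H)\le n^{1/10}$ and rejects when $\alpha(H)\le n^{1/10}$. The stored data have polynomial size and depend only on $n$. Hence NP ⊆ P/poly. ∎

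**Remark 1.** The positive lower bound on the gains cannot be dropped. Networks with all $a_{ij}=0$ have unbounded concurrency, yet they and their perturbations are trivial to schedule.

In case (b), small groups still give a PTAS. The argument resembles the known scheme for quadratic optimization over a simplex [13].

**Theorem 2.** *In every bounded class, $T_D\le(1+O(1/D))\,T^*$. Hence an LP with $N^{O(1/\varepsilon)}$ variables gives a $(1+\varepsilon)$-approximate schedule.*

*Proof.* By (3), $T_1=O(T^*)$, so we may assume that $D$ is large. Suppose an optimal schedule uses a group $c$ of size $m>D$. Divide its time equally among its subsets $c'$ of size $D$.

A link $i\in c$ lies in a fraction $D/m$ of these subsets. Over those subsets, the mean of $\bar a_{ic'}$ is $\bar a_{ic}$. By (4) and the convexity of $1/x$, the time-averaged rate of $i$ is at least

$$\frac Dm\cdot\frac{F'(0)p_i}{D\,\bar a_{ic}}\big(1-O(1/D)\big)\ge\big(1-O(1/D)\big)\,r_{ic}.$$

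Stretching the schedule by a factor $1+O(1/D)$ meets all demands. ∎

We next classify the templates. A *profile* $g=(g_1,\dots,g_K)$ lists the number of active links in each cluster. Let $\sigma_j(g)$ be the total rate of cluster $j$ under this profile. For a probability vector $x$, define

$$\sigma^\infty_j(x)=\frac{F'(0)\,x_jP_j}{\sum_l A_{jl}x_l}.$$

By (4), this is the limit of $\sigma_j(g)$ for large groups with proportions $x$. For a vector $y\ge0$, let

$$\tau_D(y)=\min\Big\{\sum_g t_g:\ \sum_g t_g\,\sigma(g)\ge y,\ t\ge0\Big\},$$

where $g$ ranges over the profiles with at most $D$ links.

**Theorem 3.** *The class of a template is in case (a) if and only if, for every probability vector $x$, there is a $D$ with $\tau_D(\sigma^\infty(x))<1$.*

*Proof.* Suppose the condition holds. Each $\tau_D$ is continuous, and $\tau_D$ is nonincreasing in $D$. By compactness, there are $D$ and $\eta>0$ such that $\tau_D(\sigma^\infty(x))\le1-\eta$ for all $x$.

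Consider a group $c$ of $m$ links with profile $g=mx$. By (4), each of its links in cluster $j$ has rate $(\sigma_j^\infty(x)/g_j)(1+O(1/m))$.

Take a solution attaining $\tau_D(\sigma^\infty(x))$. From each of its profiles, remove the clusters with $g_j<D$. This does not lower the other rates. Divide the time of each remaining profile equally among the subsets of $c$ that have that profile. Every link in a cluster with $g_j\ge D$ then receives at least $\sigma_j^\infty(x)/g_j$. Serve the other links, of which there are at most $KD$, alone.

In this way, the data that $c$ delivers in unit time are delivered in time $1-\eta+O(1/m)$. After a perturbation of size $\delta$, the time is at most $1-\eta+O(1/m)+O(\delta)$. This is below one for small $\delta$ and all $m$ above a constant. No optimal schedule uses such a group, so case (a) holds.

Conversely, suppose that some $x$ has $\tau_D(\sigma^\infty(x))\ge1$ for all $D$. Fix any $\delta>0$ and any $D$, and divide all gains by $1+\delta$. This leaves $\sigma^\infty(x)$ unchanged and strictly lowers every SINR. So each of the finitely many rates in profiles with at most $D$ links is multiplied by at most some $\lambda<1$.

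Place $g_j=\lceil mx_j\rceil$ links in cluster $j$, each with demand $\sigma_j^\infty(x)/g_j$. Then $T_D\ge1/\lambda>1$. Activating all links together gives $T^*\le1+O(1/m)$. Hence $T_D>T^*$ for large $m$, and case (b) holds. ∎

## IV. Optimality Conditions for Time Division

The simplest form of bounded concurrency is $D=1$. For Shannon rates it can be certified by inspecting pairs of links. The next theorem needs neither symmetry nor bounded gains.

**Theorem 4.** *With Shannon rates, TDMA is optimal for all demands if*

$$a_{ij}\,a_{ji}\ \ge\ \frac{p_i}{\ln(1+p_i)}\cdot\frac{p_j}{\ln(1+p_j)}\qquad\text{for all } i\ne j.\tag{10}$$

*Proof.* For $t>0$, the Cauchy–Schwarz inequality gives

$$\ln^2(1+1/t)=\Big(\int_t^{t+1}\frac{dx}{x}\Big)^2\le\int_t^{t+1}\frac{dx}{x^2}=\frac1{t(t+1)}.$$

Hence the function $f(t)=1/\ln(1+1/t)$ has $f'(t)\ge1$. We have $1/R_i=f(1/p_i)$ and $1/r_{ic}=f(1/p_i+I_{ic}/p_i)$. Therefore every network with Shannon rates satisfies

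$$\frac1{r_{ic}}\ \ge\ \frac1{R_i}+\frac{I_{ic}}{p_i}.\tag{11}$$

Fix a group $c$, and let all sums range over $c$. Put $y_i=r_{ic}/R_i$ and $b_{ij}=a_{ij}R_i/p_i$. Condition (10) says that $b_{ij}b_{ji}\ge1$, and (11) says that $1/y_i\ge1+\sum_{j\ne i}b_{ij}$. Multiply the latter by $y_i^2$ and sum over $i$:

$$\sum_iy_i\ \ge\ \sum_iy_i^2+\sum_{i<j}\big(b_{ij}y_i^2+b_{ji}y_j^2\big)\ \ge\ \sum_iy_i^2+2\sum_{i<j}y_iy_j=\Big(\sum_iy_i\Big)^2.$$

So $\sum_iy_i\le1$. The prices $\pi_i=1/R_i$ are thus feasible in (2), and their value is $T_1$. ∎

For one cluster and for rings, this condition marks the boundary between the two cases of Theorem 1.

**Theorem 5.** *Assume Shannon rates.*

1. *A template with $A_{jj}\le P_j/\ln(1+P_j)$ for some $j$ is in case (b).*
2. *A one-cluster template is in case (a) if and only if $A_{11}>P_1/\ln(1+P_1)$.*
3. *A ring template, with $A_{jl}=P_l$, is in case (a) if and only if $P_j>e-1$ for every $j$.*

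*In the tractable cases of parts 2 and 3, TDMA is optimal under all small enough perturbations.*

*Proof.* In part 1, consider a group with $k\ge1$ links from cluster $j$. By (11) and the hypothesis, the rate $r$ of each of them satisfies

$$\frac1r\ge\frac1{\ln(1+P_j)}+\frac{(k-1)A_{jj}}{P_j}\ge\frac{kA_{jj}}{P_j}.$$

So $\sigma_j(g)\le P_j/A_{jj}$ for every profile $g$. If $x$ is concentrated on cluster $j$, then $\sigma_j^\infty(x)=P_j/A_{jj}$. Hence $\tau_D(\sigma^\infty(x))\ge1$ for all $D$, and Theorem 3 gives case (b).

Part 1 proves necessity in parts 2 and 3. For sufficiency, the stated inequalities make (10) strict for each of the finitely many pairs of clusters, including a cluster paired with itself. So (10) survives small perturbations, and Theorem 4 applies. ∎

## V. Application to Cellular Uplinks

In an uplink with $M$ base stations, link $i$ is received at station $m(i)$. Let $G_{mj}\ge0$ be the power received at station $m$ from transmitter $j$, relative to the noise. Then $p_i=G_{m(i)i}$ and $a_{ij}=G_{m(i)j}$. The perturbations in Theorem 1 do not preserve this form, so uplinks need a separate analysis.

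### A. The Single Cell

For $M=1$ we have $a_{ij}=p_j$. Write $S=1+\sum_{j\in c}p_j$ for the total power of a group, including the noise. The Shannon rate is then

$$r_{ic}=-\ln\Big(1-\frac{p_i}{S}\Big)=\frac{p_i}{S}\,\psi\Big(\frac{p_i}{S}\Big),\qquad \psi(x)=1+\frac x2+\frac{x^2}3+\cdots.$$

**Theorem 6.** *Consider single cells with Shannon rates whose SNRs lie in a fixed interval $\mathcal J\subset(0,\infty)$ of positive length. If $\mathcal J\subseteq[e-1,\infty)$, then TDMA is always optimal. Otherwise it is NP-hard to decide whether $T^*\le1$.*

*Proof.* In a single cell, (10) reads $R_iR_j\ge1$. This proves the first statement.

For the second, fix rationals $q<b<b'<e-1$ with $[q,b']\subset\mathcal J$. We reduce from Partition with equal cardinalities [14, Problem SP12]. After scaling and shifting its input, we have integers $w_1,\dots,w_{2n}$ with sum zero. A *solution* is a set $X$ of $n$ indices with $w(X):=\sum_{i\in X}w_i=0$. We may assume that $n$ is large. All asymptotic estimates below are uniform in the $w_i$ and in the group.

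*Step 1: links and prices.* Put

$$U=1+\sum_i|w_i|,\qquad \varepsilon=\frac1{nU^2},\qquad B=n^2,\qquad S_0=1+qB+bn.$$

Create $B$ *anchor* links with SNR $q$, and $2n$ *item* links with SNRs $p_i=b+\varepsilon w_i\in[q,b']$. A group consisting of all anchors and a solution has $S=S_0$. We construct prices for which only these groups are tight.

Let $\rho(p,S)=\psi(p/S)/\psi(p/S_0)$. For $p\in[q,b']$ and $S=S_0+O(n)$, its partial derivatives satisfy

$$\rho_S=-\frac{p/2+o(1)}{S_0^2},\quad \rho_{SS}=\frac{p+o(1)}{S_0^3},\quad \rho_{pS}=-\frac{1/2+o(1)}{S_0^2},\quad \rho_{ppS}=O(S_0^{-2}).\tag{12}$$

Define

$$\Phi(S)=\nu qB\,\rho(q,S)+\mu\,(S-1-qB)\,\rho(b,S)-S,$$

where $\mu$ and $\nu$ are chosen so that $\Phi(S_0)=\Phi'(S_0)=0$. These two conditions are equivalent to

$$\nu qB+\mu bn=S_0,\qquad \mu\Big[1+bn\big(\rho_S(b,S_0)-\rho_S(q,S_0)\big)\Big]=1-S_0\,\rho_S(q,S_0).\tag{13}$$

By (12), they give $\mu=1+O(1/B)$ and $\nu qB=qB+1+o(1)$. Give each anchor the price $\pi_0=\nu/\psi(q/S_0)$, and give item $i$ the price $\pi_i=\mu/\psi(p_i/S_0)$. Then

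$$q(\pi_0-1)=\frac{1-q/2+o(1)}{B},\qquad \pi_i=1+O(1/B).\tag{14}$$

For a group with $k$ anchors and item set $X$, put

$$\Delta(k,X)=S\Big(\sum_{i\in c}\pi_ir_{ic}-1\Big)=\pi_0qk\,\psi(q/S)+\sum_{i\in X}\pi_ip_i\,\psi(p_i/S)-S.$$

The dual constraint of this group is $\Delta(k,X)\le0$.

*Step 2: groups containing all anchors.* Let $k=B$ and $z=S-S_0=b(|X|-n)+\varepsilon w(X)$. By (12), between $S_0$ and $S$ we have

$$\Phi''=\nu qB\,\rho_{SS}(q,\cdot)+2\mu\,\rho_S(b,\cdot)+O(n/S_0^3)=\frac{q-b+o(1)}{S_0^2}.$$

Therefore

$$\Phi(S)=-\Big(\frac{b-q}2+o(1)\Big)\frac{z^2}{S_0^2}.\tag{15}$$

Since $\sum_{i\in X}p_i=S-1-qB$ and $\rho(p,S_0)=1$,

$$\Delta(B,X)-\Phi(S)=\mu\sum_{i\in X}p_i\int_{S_0}^{S}\big(\rho_S(p_i,t)-\rho_S(b,t)\big)\,dt.$$

Expand each summand in $p_i$ around $b$, using (12). This gives

$$\Delta(B,X)-\Phi(S)=\frac{\mu z}{S_0^2}\Big(-\beta\,\varepsilon w(X)+O(\varepsilon^2U^2)\Big).\tag{16}$$

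Here $\beta$ is the mean of $-bS_0^2\,\rho_{pS}(b,t)$ over $t$ between $S_0$ and $S$. It is the same for all items, and $\beta=b/2+o(1)>0$.

If $X$ is a solution, then $z=0$ and $\Delta(B,X)=0$. Otherwise there are two cases.

- If $|X|=n$, then $z=\varepsilon w(X)$ and $|z|\ge\varepsilon$. The first term of (16) contributes $-\mu\beta z^2/S_0^2\le0$. For the second, $\varepsilon^2U^2=\varepsilon/n\le|z|/n$.
- If $|X|\ne n$, then $|z|\ge b/2\ge\varepsilon$, and the bracket in (16) is $O(1/n)$.

In both cases (16) is at most $o(1)\,z^2/S_0^2$. With (15), we obtain

$$\Delta(B,X)\le-\frac{(b-q)\,\varepsilon^2}{4S_0^2}\qquad\text{whenever } X \text{ is not a solution.}\tag{17}$$

*Step 3: groups with few anchors.* Put

$$\eta=\min\Big\{1,\ q\Big(\frac1{\ln(1+b')}-1\Big)\Big\}.$$

This constant is positive because $b'<e-1$. By (11), every link in a group satisfies $1/r_{ic}\ge(S-1+\eta)/p_i$. Hence

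$$\sum_{i\in c}r_{ic}\le\frac{S-1}{S-1+\eta}\le1-\frac\eta S.$$

Also $p_i/S<2/3$, so $\psi(p_i/S)<2$. If $k\le\eta B/4$, then (14) gives

$$\Delta(k,X)\le-\eta+\sum_{i\in c}(\pi_i-1)\,p_i\,\psi(p_i/S)\le-\eta+\frac{2k}B+O(n/B)\le-\frac\eta4.\tag{18}$$

*Step 4: the remaining groups.* Fix $X$, and treat $k\in[\eta B/4,B]$ as a real variable. With $x=q/S=O(1/B)$,

$$\frac{\partial\Delta}{\partial k}=q\Big[\pi_0\Big(\psi(x)-\frac{qk}{S}\,x\psi'(x)\Big)-1\Big]+O(n/B^2).$$

We have $qk/S=1-O(n/B)$ and $\psi(x)-x\psi'(x)=1+O(x^2)$. So the derivative equals $q(\pi_0-1)+O(n/B^2)$. By (14) and $q<e-1$, it exceeds $1/(10B)$. Step 2 gives $\Delta(B,X)\le0$, and therefore

$$\Delta(k,X)\le-\frac1{10B}\qquad\text{for } \eta B/4\le k\le B-1.\tag{19}$$

*Step 5: demands.* Give each anchor the demand $-\ln(1-q/S_0)$, and give item $i$ the demand $-\frac12\ln(1-p_i/S_0)$. The SNRs of the items sum to $2bn$, so (13) gives $\sum_i\pi_id_i=1$, where the sum runs over all links.

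If a solution exists, its complement is also a solution. Activate each of the two, together with all anchors, for time $1/2$. This meets all demands, so $T^*\le1$.

Suppose no solution exists. Put $\xi=\varepsilon^2/N^4$, where $N=B+2n$. Since $S$ and $S_0$ are $O(N)$, inequalities (17)–(19) give $\sum_{i\in c}\pi_ir_{ic}\le1-\xi$ for every group. Hence $T^*\ge1/(1-\xi)$.

Finally, round the demands down to rationals with relative error at most $\xi/2$. This takes polynomial time. It keeps $T^*\le1$ in the first case and leaves $T^*\ge1+\xi/2$ in the second. ∎

**Remark 2.** A cell with all users on one ring is polynomial [2]. Theorem 6 shows that, below the SNR $e-1$ (about 2.35 dB), widening the ring by any fixed amount makes the problem NP-hard. The prices in the proof, suitably rounded, also show that *weighted* sum-rate maximization in a single cell is NP-hard. The unweighted problem is polynomial [5].

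**Remark 3.** The hardness depends on the rate function, so the general result of [2] does not carry over to a single cell. For $F(\gamma)=\gamma/(1+\gamma)$, the rates are $p_i/S$. Substituting the variables $t_c/S$ in (1) gives $T^*\ge\sum_id_i+\max_id_i/p_i$. Keeping every link active until its queue is empty attains this bound.

**Remark 4.** The simulations in [1] use power 30 dBm, noise $-100$ dBm, path-loss exponent 4, and distances of at most 250 m. With a common receiver and gain equal to distance$^{-4}$, every SNR exceeds 34 dB. By Theorem 6, TDMA is exactly optimal in that setting.

### B. Lower and Upper Bounds for a Fixed Number of Base Stations

The bounds obtained by clustering in [1] come with no guarantee on their gap. For a fixed number of base stations, any prescribed gap can be reached in fully polynomial time. The construction combines knapsack rounding, in the spirit of [15], with an arc-flow LP [16].

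**Theorem 7.** *Let $F$ be concave and let $M$ be fixed. For every uplink with $M$ base stations and arbitrary gains, and every $\varepsilon\in(0,1]$, there is an explicit LP of size polynomial in the input length and $1/\varepsilon$ whose optimum $\hat T$ satisfies*

$$\hat T/(1+\varepsilon)^2\le T^*\le\hat T.$$

*Its solution yields a schedule of length at most $\hat T$. Hence MTSP has an FPTAS for these networks.*

*Proof.* A *configuration* chooses two things for each station $m$. The first is a *leader* $\ell_m$ among the links received at $m$, or no leader. The second is a *level* $Y_m=(1+\varepsilon)^k$, for an integer $k$ with

$$0\le k\le\big\lceil\log_{1+\varepsilon}(1+N\max_{m,j}G_{mj})\big\rceil.$$

There are polynomially many configurations.

Link $i$ is *eligible* if its station has a leader and $p_i\le p_{\ell_{m(i)}}$. Define the sizes $s_{mj}=\lfloor NG_{mj}/(\varepsilon Y_m)\rfloor$ for $j\ne\ell_m$, and $s_{m\ell_m}=0$. A group $c$ *fits* the configuration if it contains all leaders, contains only eligible links, and satisfies

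$$\sum_{j\in c}s_{mj}\le\frac{N(Y_m-1)}{\varepsilon Y_m}\qquad\text{for all } m.\tag{20}$$

An eligible link $i$ at station $m$ is given the *nominal rate*

$$\hat r_i=F\Big(\frac{p_i}{(1+\varepsilon)Y_m+p_{\ell_m}-p_i}\Big).$$

Put $Z_m=1+\sum_{j\in c\setminus\{\ell_m\}}G_{mj}$. If $c$ fits, then each link $i\in c$ at station $m$ has

$$1+I_{ic}=Z_m+p_{\ell_m}-p_i.$$

Rounding loses at most $\varepsilon Y_m/N$ per link, so (20) gives $Z_m\le(1+\varepsilon)Y_m$. Thus $r_{ic}\ge\hat r_i$ in every fitting group.

Conversely, take any group $c$. At each station, choose as leader the strongest link of $c$ received there, if there is one. Choose the levels so that $Z_m\le Y_m<(1+\varepsilon)Z_m$. Then $c$ fits. Since $p_{\ell_m}-p_i\ge0$, the denominator in $\hat r_i$ is at most $(1+\varepsilon)^2(1+I_{ic})$. Concavity and $F(0)=0$ then give $\hat r_i\ge r_{ic}/(1+\varepsilon)^2$.

Let $\hat T$ be the minimum length of a schedule that uses configurations and their fitting groups, at the nominal rates. The two comparisons above give $T^*\le\hat T\le(1+\varepsilon)^2T^*$.

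It remains to compute $\hat T$. For each configuration, build a layered graph that considers the links in order. A node records how many links have been considered, together with the $M$ partial sums in (20). Keep only the nodes that respect (20). There are at most $(N+1)(N/\varepsilon+1)^M$ of them. An arc either takes the next link, if it is eligible, or skips it, if it is not a leader. The paths from the initial node to the last layer describe exactly the fitting groups, and possibly the empty set.

The LP sends a flow through each graph and minimizes the total flow. Each unit of flow on an arc that takes link $i$ contributes the corresponding $\hat r_i$ toward the demand $d_i$. The graphs are acyclic, so every flow decomposes into polynomially many paths, whose values serve as activation times. The optimum of this LP is therefore $\hat T$, and the decomposition gives the schedule. ∎

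## VI. Conclusions

We have classified minimum-time scheduling for all bounded classes of networks under small worst-case perturbations of the gains. Unless NP ⊆ P/poly, the problem stays polynomial exactly when concurrency stays bounded. Otherwise it has a PTAS but no FPTAS. For Shannon rates, a pairwise condition for the optimality of TDMA gives the exact boundary for one cluster and for rings. In a single cell, the SNR $e-1$ separates the optimality of TDMA from NP-hardness. With a fixed number of base stations and a concave rate function, an FPTAS exists. The dichotomy does not cover random perturbations, or classes whose gains tend to zero or to infinity.
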